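# Least-Order Uniform Estimation Without the Control Derivative for a Lossless AC-DC Converter with Unknown Load and Source Amplitude

Claude

*Autonomous unpublished manuscript*

*Abstract*— Tavan and Sabahi recover the input current, source amplitude and load conductance of a lossless AC-DC boost converter from its output voltage, given the inductance, capacitance, line frequency and line phase. Their estimator has five states and needs the derivative of the control. We construct an estimator with three states that needs no derivative. On any known compact operating range with positive output voltage, it converges exponentially from every initial state. This holds for all measurable controls, including switching signals, with no excitation assumption. If the range is unknown, three states still give exponential convergence when the control derivative is available, and nearly exponential convergence when it is not. Three is the least possible order: no two-state estimator whose state depends continuously on the data recovers the three quantities uniformly near a smooth unsaturated periodic regime, even if it is time-varying and receives every derivative of the control.

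## I. INTRODUCTION

The lossless single-phase full-bridge boost converter obeys

$$L\frac{di}{dt}=-uv+E\sin(\omega t),\qquad C\frac{dv}{dt}=ui-Gv. \tag{1}$$

Here $i$ is the input current, $v>0$ the output voltage, $E>0$ the source amplitude and $G>0$ the load conductance. The control $u$ ranges over $[-1,1]$ in the averaged model and over $\{-1,0,1\}$ in the switched model. Power factor compensation asks for a current in phase with the source and an output voltage held, on average, at a level $V_d$. Controllers such as those of [1] use $i$, $E$ and $G$, so sensorless operation calls for estimates of all three.

Tavan and Sabahi [2] obtained such estimates from $v$ by immersion and invariance (I&I) [3], with $L$, $C$, $\omega$ and the line phase known. Their estimator has five states, two of them in an auxiliary filter, and its excitation condition is checked in steady state. Its update law contains $\dot u$. It therefore cannot be driven by the switching signal, and it is paired with a dynamic controller.

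The companion design [4] estimates the line phase instead of the load, again with five states and with $\dot u$; see also [5]. The rectifier example in [6] takes $E$ as known. The observer of [7] avoids $\dot u$ through matrix-valued dynamic extensions and is formulated for known circuit parameters. A classical full-order adaptive observer also avoids $\dot u$, but spends a fourth state on a copy of $v$.

This paper determines how far the order in [2] can be lowered. The main contribution is an estimator with three states and no derivative of any signal, exponentially convergent on any prescribed compact operating range (Proposition 1). Proposition 2 treats unknown ranges. Proposition 3 shows that two states cannot give uniform convergence. A locally stabilizing compensator of total order three follows, compared with eight in [2].

Several ingredients are borrowed. Coordinates with a measured derivative are used in [8], and implicitly defined invariant manifolds in [9]. Bregman divergences serve as Lyapunov functions in adaptive control in [10], [11], and the constrained form used here is the Fenchel coupling of [12]. The antipodal argument comes from the theory of nonlinear widths [13]. The new element is a potential built from the converter's energy, for which the sign-indefinite terms in the Lyapunov derivative cancel exactly.

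## II. PROBLEM STATEMENT

Rename the quantities $\omega t$, $\sqrt L\,i$, $\sqrt C\,v$, $u/(\omega\sqrt{LC})$, $E/(\omega\sqrt L)$ and $G/(\omega C)$ as $t,i,v,u,E,G$, and scale $V_d$ like $v$. Then (1) becomes

$$\frac{di}{dt}=-uv+E\sin t,\qquad \dot v=ui-Gv,\qquad |u|\le U:=\frac1{\omega\sqrt{LC}}. \tag{2}$$

The unity power factor regime is

$$i^*=I\sin t,\qquad u^*v^*=E\sin t-I\cos t,\qquad I:=2GV_d^2/E, \tag{3}$$

where $(v^*)^2$ equals $V_d^2$ plus a second harmonic of amplitude $A=I\sqrt{E^2+I^2}/(2\sqrt{1+G^2})$.

*Remark 1:* The regime (3) has $v^*>0$ and $|u^*|<U$ whenever $U^2(V_d^2-A)>E^2+I^2$. This holds for all sufficiently small $G$ if $V_d>E$ in physical units.

Set $\iota:=i+E\cos t$ and $\eta:=\operatorname{col}(\iota,E,G)$. Estimating $(i,E,G)$ is equivalent to estimating $\eta$, and

$$\dot\eta=\operatorname{col}(-uv,0,0),\qquad \dot v=\phi^\top\eta,\qquad \phi:=\operatorname{col}(u,-u\cos t,-v). \tag{4}$$

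We also use

$$g:=\frac GE,\qquad h:=\frac{\iota^2+v^2}{2E}. \tag{5}$$

By (4), these satisfy the energy balance

$$\dot h=q:=-uv\cos t-gv^2. \tag{6}$$

An *operating range* is a compact set $\mathcal K\subset\mathbb R\times\mathbb R_{>0}^3$. A *$\mathcal K$-trajectory* is a solution of (2) on an interval, with $u$ measurable, along which $(\eta,v)\in\mathcal K$. Every solution with $i,v$ bounded and $\inf v>0$ is a $\mathcal K$-trajectory for some $\mathcal K$.

No excitation needs to be assumed, because keeping the load supplied already provides it.

*Lemma 1:* For every $\mathcal K$ there are $T,\kappa>0$ such that every $\mathcal K$-trajectory on an interval $J$ of length $T$ satisfies

$$\int_J(\phi^\top y)^2dt\ge\kappa|y|^2, \tag{7}$$

$$\int_J|a_0+a_1\iota+a_2h|\,dt\ge\kappa(|a_1|+|a_2|), \tag{8}$$

for all $y\in\mathbb R^3$ and $a_0,a_1,a_2\in\mathbb R$.

*Proof:* We first show that no $\mathcal K$-trajectory on $[0,\infty)$ has $\phi^\top y=0$ almost everywhere with $y\ne0$. That identity reads $u(y_1-y_2\cos t)=y_3v$.

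If $y_3=0$, then $u=0$ almost everywhere and $v\to0$, which is impossible. If $y_3\neq0$, then $|y_1-y_2\cos t|\ge|y_3|\inf v/U$ for all $t$, by continuity. Hence $\dot\iota=-y_3v^2/(y_1-y_2\cos t)$ has constant sign and is bounded away from zero. This contradicts the boundedness of $\iota$.

Suppose now that (7) or (8) fails with $T=j$ and $\kappa=1/j$ for every integer $j\ge1$. Normalize the counterexamples by $|y|=1$ or $|a_1|+|a_2|=1$; in the second case $a_0$ stays bounded. Shift time by multiples of $2\pi$ so that the intervals start in $(-2\pi,0]$.

Along a subsequence, the coefficients converge, $(\eta,v)$ converges uniformly on bounded intervals, and $u$ converges weak-$*$. Since (4) is affine in $u$, the limit is a $\mathcal K$-trajectory on $[0,\infty)$. In the first case it satisfies $\phi^\top y=0$ almost everywhere. In the second, $a_1\iota+a_2h$ is constant, and differentiation gives $v\,\phi^\top\operatorname{col}(-a_1,a_2,a_2g)=0$. Both have been excluded. Taking the larger $T$ and the smaller $\kappa$ gives (7) and (8) together. ∎

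## III. ESTIMATOR DESIGN

The estimator of Subsections A–C uses $\mathcal K$, $\cos t$ and the present values of $u$ and $v$. A hat marks an estimate, and a tilde marks the estimate minus the true value.

### A. Design procedure

The usual I&I form $\hat\eta=\zeta+\beta$ gives $\dot{\tilde\eta}=-K\phi^\top\tilde\eta$, where $K=\partial\beta/\partial v$. For a constant positive definite form $\tilde\eta^\top Q\tilde\eta$ to be nonincreasing, $QK$ must be a multiple of $\phi$. Different values of $u$ give nonparallel vectors $\phi$. A nonzero $K$ must therefore depend on $u$, and this brings $\dot u$ into the update law. We let the gain depend on the estimate instead.

Choose a compact box $\mathcal X\subset\mathbb R\times\mathbb R_{>0}^2$ and numbers $\delta,\bar v>0$ such that, for each $(\eta,v)\in\mathcal K$, we have $v\le\bar v$ and the closed $\delta$-ball about $\eta$ lies in $\mathcal X$. Define

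$$B(y,v):=\frac{y_3\,(y_1^2+v^2)}{2y_2},\qquad \Psi(y,v):=\frac12y^\top Py+B(y,v). \tag{9}$$

The matrix $P=\operatorname{diag}(p_1,p_2,p_3)\succ0$ is chosen so that

$$-\tfrac12P\preceq\nabla^2B\preceq\tfrac12P\quad\text{on }\mathcal X\times[0,\bar v], \tag{10}$$

where $\nabla$ acts on $y$. Any large multiple of the identity will do. Then $\Psi(\cdot,v)$ is strongly convex on $\mathcal X$, and

$$\nabla\Psi(\eta,v)=\operatorname{col}\big((p_1+g)\iota,\;p_2E-gh,\;p_3G+h\big). \tag{11}$$

By (4) and (6), the time derivative of (11) involves the unknowns only through $g$:

$$\frac d{dt}\nabla\Psi(\eta,v)=F(t,u,v,g):=\begin{bmatrix}-(p_1+g)uv\\ g\,(uv\cos t+gv^2)\\ -(uv\cos t+gv^2)\end{bmatrix}. \tag{12}$$

The estimator, with state $\zeta\in\mathbb R^3$, copies (12) and inverts (11):

$$\hat\eta=\arg\min_{y\in\mathcal X}\{\Psi(y,v)-\zeta^\top y\}, \tag{13}$$

$$\dot\zeta=F(t,u,v,\hat g)-\lambda\nu,\qquad \nu:=\zeta-\nabla\Psi(\hat\eta,v). \tag{14}$$

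Here $\lambda\ge2U\bar v/\delta$, and $\hat g,\hat h,\hat q$ denote the expressions in (5), (6) evaluated at $\hat\eta$. The vector $\nu$ vanishes when $\hat\eta$ is interior to $\mathcal X$.

The optimality condition for (13) is

$$\nu^\top(y-\hat\eta)\le0\quad\text{for all }y\in\mathcal X. \tag{15}$$

Since $P$ is diagonal, this is equivalent to

$$\hat\eta=\operatorname{sat}_{\mathcal X}\!\big(P^{-1}[\zeta-\nabla B(\hat\eta,v)]\big), \tag{16}$$

where $\operatorname{sat}_{\mathcal X}$ clips each coordinate to the box. By (10), the right side is a contraction in $\hat\eta$ with factor $1/2$ in the norm $|y|_P=(y^\top Py)^{1/2}$. Thus $\hat\eta$ is Lipschitz in $(\zeta,v)\in\mathbb R^3\times[0,\bar v]$, and (14) has a unique solution for as long as the data are defined.

### B. Stability analysis

Let $\sigma:=\zeta-\nabla\Psi(\eta,v)$ be the error in the estimator state.

*Proposition 1:* For every operating range $\mathcal K$ and gains chosen as above, there are $M,\ell>0$ such that, along every $\mathcal K$-trajectory and for every $\zeta(s)\in\mathbb R^3$,

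$$|\tilde\eta(t)|+|\sigma(t)|\le Me^{-\ell(t-s)}|\sigma(s)|,\qquad t\ge s. \tag{17}$$

*Proof:* Below, $c$ and the constants in $O(\cdot)$ depend only on $\mathcal K$, $U$ and the design parameters. Consider

$$V:=\Psi(\eta,v)-\zeta^\top\eta-\min_{y\in\mathcal X}\{\Psi(y,v)-\zeta^\top y\}. \tag{18}$$

*Step 1: bounds on $V$.* Taking $y=\eta+\delta\nu/|\nu|$ in (15) when $\nu\ne0$ gives

$$\nu^\top\tilde\eta\ge\delta|\nu|. \tag{19}$$

We have $V=\Psi(\eta,v)-\Psi(\hat\eta,v)+\zeta^\top\tilde\eta$. Taylor expansion at $\hat\eta$, with (10) and (19), yields

$$\tfrac14|\tilde\eta|_P^2\le V\le\tfrac34|\tilde\eta|_P^2+\nu^\top\tilde\eta. \tag{20}$$

Expansion at $\eta$ yields

$$V\le\sigma^\top\tilde\eta-\tfrac14|\tilde\eta|_P^2\le\sigma^\top P^{-1}\sigma. \tag{21}$$

*Step 2: the dissipation identity.* The minimizer in (18) is unique and continuous. By the envelope theorem, the minimum is continuously differentiable, with derivative $-\hat\eta$ in $\zeta$ and $\hat gv$ in $v$. Hence $V$ is absolutely continuous and, almost everywhere,

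$$\dot V=-\sigma^\top\dot\eta-\tilde g\,v\dot v+\dot\zeta^\top\tilde\eta.$$

Use (11), the relation $v\dot v=Eq+uv\iota$, and the identity $\tilde G-\hat g\tilde E=E\tilde g$. The three terms become

$$\begin{aligned}
-\sigma^\top\dot\eta&=uv\,[(p_1+\hat g)\tilde\iota+\tilde g\iota+\nu_1],\\
-\tilde g\,v\dot v&=-E\tilde gq-uv\,\tilde g\iota,\\
\dot\zeta^\top\tilde\eta&=-uv\,(p_1+\hat g)\tilde\iota+E\tilde g\hat q-\lambda\nu^\top\tilde\eta.
\end{aligned}$$

Since $\hat q-q=-\tilde gv^2$, their sum is

$$\dot V=-Ev^2\tilde g^2+uv\,\nu_1-\lambda\nu^\top\tilde\eta\le-Ev^2\tilde g^2-\frac\lambda2\nu^\top\tilde\eta. \tag{22}$$

The inequality follows from (19) and the choice of $\lambda$.

*Step 3: the dissipation controls the whole error.* Put $r:=|\tilde g|+|\nu|$. Take an interval $J=[s,s+T]$ within the trajectory, with $T$ from Lemma 1, and let $\varepsilon:=\int_Jr\,dt$. Subtracting (12) from (14) gives

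$$\dot\sigma=F(t,u,v,\hat g)-F(t,u,v,g)-\lambda\nu=O(r). \tag{23}$$

So $\sigma$ varies by at most $c\varepsilon$ on $J$.

Let $z:=\operatorname{col}(\tilde\iota,\tilde E,\tilde h)$, which is bounded because $\hat\eta\in\mathcal X$. From (11) and $\tilde G=g\tilde E+\hat E\tilde g$,

$$\sigma=\begin{bmatrix}p_1+g&0&0\\0&p_2&-g\\0&p_3g&1\end{bmatrix}z+\tilde g\begin{bmatrix}\hat\iota\\-\hat h\\p_3\hat E\end{bmatrix}+\nu. \tag{24}$$

The matrix is constant in time, bounded, and has determinant at least $p_1p_2$. Choose $t_1\in J$ with $r(t_1)\le\varepsilon/T$. Then $|z(t)-z(t_1)|\le c(\varepsilon+r(t))$ on $J$, so

$$\int_J|z(t)-z(t_1)|\,dt\le c\varepsilon. \tag{25}$$

The quantities $h$ and $\hat h$ are built from the same voltage, so $\hat E\hat h-Eh=(\hat\iota^2-\iota^2)/2$. Equivalently,

$$\tilde\iota\,\iota-\tilde E\,h-\chi(z)=0,\qquad \chi(z):=(E+\tilde E)\tilde h-\tfrac12\tilde\iota^2. \tag{26}$$

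Freeze $z$ at $t_1$ in (26). By (25),

$$\int_J\big|\tilde\iota(t_1)\,\iota(t)-\tilde E(t_1)\,h(t)-\chi(z(t_1))\big|\,dt\le c\varepsilon.$$

Now (8) gives $|\tilde\iota(t_1)|+|\tilde E(t_1)|\le c\varepsilon$. Since $|\tilde g(t_1)|\le\varepsilon/T$, it follows that $|\tilde\eta(t_1)|\le c\varepsilon$. Moreover $|\nu(t_1)|\le\varepsilon/T$ and $|\tilde\eta|\le\operatorname{diam}\mathcal X$. Therefore (20) gives

$$V(t_1)\le c\min\{\varepsilon^2,\varepsilon\}. \tag{27}$$

*Step 4: exponential decay.* Let $\Delta:=\int_J(\tilde g^2+\nu^\top\tilde\eta)\,dt$. By (19) and the Cauchy–Schwarz inequality, $\varepsilon\le\sqrt{T\Delta}+\Delta/\delta$. Thus $\varepsilon^2\le c\Delta$ if $\Delta\le1$, and $\varepsilon\le c\Delta$ otherwise. Since $Ev^2$ is bounded below on $\mathcal K$, (22) and (27) yield

$$V(s+T)\le V(t_1)\le c\Delta\le c'\,[V(s)-V(s+T)].$$

So $V$ is nonincreasing and contracts by the factor $c'/(1+c')$ over every interval of length $T$. With (20) and (21), this gives $|\tilde\eta(t)|\le ce^{-\ell(t-s)}|\sigma(s)|$ for some $\ell\in(0,\lambda)$.

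Finally, $\nu=\sigma+O(|\tilde\eta|)$, so (23) reads $\dot\sigma=-\lambda\sigma+O(|\tilde\eta|)$. Integration completes the proof of (17). ∎

### C. State and parameter estimation

The parameter estimates are the last two entries of $\hat\eta$, and the current estimate is $\hat\imath=\hat\iota-\hat E\cos t$. The map (13) is static. It can be evaluated by iterating (16), which at least halves the error at each step.

*Remark 2:* The estimator tolerates noise of arbitrary bandwidth. Let it receive measurable signals $u_m\in[-U,U]$ and $v_m\in[0,\bar v]$, and let (13) be approximated by a point of $\mathcal X$, with all three errors at most $d$. Choose $T_1$ with $Me^{-\ell T_1}\le1/2$. Compare with the noise-free solution that starts from the same state at time $s$. Since (14) is Lipschitz, Gronwall's inequality gives $|\sigma(s+T_1)|\le\frac12|\sigma(s)|+cd$. Hence $\limsup|\tilde\eta|\le cd$.

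### D. Unknown operating range

Without knowledge of $\mathcal K$, the order can be kept at three in two ways. The first uses $\dot u$, as [2] does, and is the standard I&I gradient design in the coordinates (4). The second gives up an arbitrarily slowly growing factor in the exponent.

*Proposition 2:* Consider all solutions of (2) on $[0,\infty)$ with $E,G>0$, with $i,v$ bounded and with $\inf v>0$.

(a) There is one three-state estimator using $\dot u$ that converges exponentially, from every initial state, along each such solution with locally absolutely continuous $u$.

(b) For any positive function $\gamma(t)\to\infty$, there is one three-state estimator that uses no derivatives and satisfies $|\tilde\eta(t)|\le e^{-t/\gamma(t)}$ for all large $t$ along each such solution. Its gains and state are reset at predetermined times.

*Proof:* (a) For $k>0$ take

$$\begin{aligned}\hat\eta&=\zeta+k\operatorname{col}(uv,\,-uv\cos t,\,-v^2/2),\\
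\dot\zeta&=\operatorname{col}(-uv,0,0)-k\phi\phi^\top\hat\eta-kv\operatorname{col}(\dot u,\;u\sin t-\dot u\cos t,\;0).\end{aligned} \tag{28}$$

Then $\dot{\tilde\eta}=-k\phi\phi^\top\tilde\eta$. This system is globally exponentially stable whenever $\phi$ is bounded, continuous and satisfies (7) on every interval of length $T$ [14, Theorem 2.5.1]. Lemma 1 supplies (7).

(b) Apply Subsection A to $\mathcal K_j=[-2^j,2^j]\times[2^{-j},2^j]^3$, $j\ge1$, with increasing boxes $\mathcal X_j$. Run the $j$th estimator on $[t_j,t_{j+1})$, where $t_1=0$, with $v$ replaced by $\min\{v,\bar v_j\}$. For $j\ge2$, reset the state at $t_j$ to $\nabla\Psi_j(\hat\eta(t_j^-),\min\{v,\bar v_j\})$. This keeps $\hat\eta$ continuous.

Along a $\mathcal K_j$-trajectory, the reset makes $|\sigma(t_j)|$ at most a constant times $|\tilde\eta(t_j)|$. Proposition 1 then gives

$$|\tilde\eta(t)|\le M_je^{-\ell_j(t-t_j)}|\tilde\eta(t_j)|,\qquad t_j\le t\le t_{j+1}.$$

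The constants do not depend on the reset times, and we may take $\ell_j$ strictly decreasing. Choose $t_{j+1}\ge t_j+1$ so large that $\gamma(t)\ge1/\ell_{j+1}$ for $t\ge t_{j+1}$, and

$$M_{j+1}M_j\operatorname{diam}(\mathcal X_j)\,e^{-\ell_j(t_{j+1}-t_j)}\le e^{-\ell_{j+1}t_{j+1}}.$$

A given solution is a $\mathcal K_j$-trajectory for all large $j$. For such $j$ and $t\in[t_{j+1},t_{j+2}]$, we obtain $|\tilde\eta(t)|\le e^{-\ell_{j+1}t}\le e^{-t/\gamma(t)}$. ∎

## IV. LOWER BOUND ON THE ESTIMATOR ORDER

Counting the unknowns does not prove that three states are needed. The present values of $v,u,\dot u,\dots$ also carry information, and in the regimes (3) the current is already determined by $E$, $G$ and $t$. We therefore construct a three-parameter family of steady states on which all these present values agree.

An *estimator of order $n$* is any rule of the form

$$\begin{aligned}\zeta(\tau)&=S_\tau\big(u|_{[0,\tau]},v|_{[0,\tau]}\big)\in\mathbb R^n,\\ \hat\eta(\tau)&=R_\tau\big(\zeta(\tau),v(\tau),u(\tau),\dot u(\tau),\ddot u(\tau),\dots\big).\end{aligned} \tag{29}$$

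Each $S_\tau$ must be continuous on smooth data in the $C^\infty$ topology. The maps $R_\tau$ and the dependence on $\tau$ are arbitrary. Once an initial state is fixed, this class contains the estimator of [2] and all those of Section III.

*Proposition 3:* Suppose that the interior of $\mathcal K$ contains a $2\pi$-periodic trajectory $(\eta^*,v^*)$ whose control is smooth with $\max|u^*|<U$, for example (3) under the condition of Remark 1. Then there is $\rho>0$ with the following property. For every estimator of order $n\le2$ and every $\tau>0$, some smooth $2\pi$-periodic $\mathcal K$-trajectory has

$$|\hat\eta(\tau)-\eta(\tau)|\ge\rho. \tag{30}$$

*Proof:* Fix a time $\tau_0$. The linearization of (2) along the reference has state matrix and input vector

$$\mathcal A=\begin{bmatrix}0&-u^*\\u^*&-G^*\end{bmatrix},\qquad b=\begin{bmatrix}-v^*\\i^*\end{bmatrix}.$$

We claim that smooth inputs with compact support in $(\tau_0,\tau_0+2\pi)$ steer it from zero to every point of $\mathbb R^2$. Otherwise some nonzero solution of $\dot\psi=-\mathcal A^\top\psi$ satisfies $\psi^\top b\equiv0$ on that interval. Differentiation gives $\psi^\top(\dot b-\mathcal Ab)\equiv0$. Since $\dot b-\mathcal Ab=\operatorname{col}(G^*v^*,\,E^*\sin t+G^*i^*)$, we get

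$$0=\det[\,b,\ \dot b-\mathcal Ab\,]=-v^*(E^*\sin t+2G^*i^*).$$

Then $E^*i^*\sin t$ has negative mean. But the energy balance over one period equates this mean to that of $G^*(v^*)^2$, which is positive. This proves the claim.

Choose two such inputs $w_1,w_2$ with independent end points and extend them periodically. For $\tau$ near $\tau_0$ and small $d\in\mathbb R^3$, $\alpha\in\mathbb R^2$, solve (2) with

$$\eta(\tau)=\eta^*(\tau)+d,\qquad v(\tau)=v^*(\tau),\qquad u=u^*+\alpha_1w_1+\alpha_2w_2. \tag{31}$$

Let $\Phi(\tau,d,\alpha)$ be the increment of $(i,v)$ over $[\tau,\tau+2\pi]$. This map is smooth, $\Phi(\tau,0,0)=0$, and $\partial\Phi/\partial\alpha$ is invertible at $(\tau_0,0,0)$. The implicit function theorem gives a smooth $\alpha(\tau,d)$ with $\Phi=0$ and $\alpha(\tau,0)=0$.

For $\tau$ in a neighborhood of $\tau_0$ and $d$ in a fixed small ball, the resulting solutions are smooth periodic $\mathcal K$-trajectories. They depend continuously on $d$ in $C^\infty$, and $u=u^*$ near $\tau$. Finitely many such neighborhoods cover one period. Hence there is a single $\rho>0$ such that a family of this kind exists for every $\tau$ and all $|d|\le\rho$.

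The map $d\mapsto\zeta(\tau)$ is continuous on the sphere $|d|=\rho$. By the Borsuk–Ulam theorem, every continuous map from a two-dimensional sphere to $\mathbb R^2$ takes equal values at some antipodal pair $\pm d$ [15, Theorem 2.1.1]. For this pair all arguments of $R_\tau$ coincide, so the two estimates are equal. The true values $\eta^*(\tau)\pm d$ are $2\rho$ apart, and (30) holds for at least one of them. ∎

*Remark 3:* For every $\mathcal K$ as in Proposition 3, Propositions 1 and 3 show that the least order of an estimator converging uniformly over $\mathcal K$-trajectories is exactly three. The answer is the same whether all derivatives of $u$ are available or none is. The bound concerns uniform estimation of the triple $(i,E,G)$. It makes no claim about nonuniform convergence or about estimating the current alone.

## V. ADAPTIVE OUTPUT FEEDBACK CONTROL

The estimate (13) does not contain $u$, and (14) does not contain $\dot u$. The estimator can therefore be combined with a static control law without an algebraic loop. For $k>0$ and $\hat I:=2\hat gV_d^2$, take

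$$u=\operatorname{sat}_{[-U,U]}\left(\frac{\hat E\sin t-\hat I\cos t+k(\hat\imath-\hat I\sin t)}{v}\right). \tag{32}$$

*Proposition 4:* If the regime (3) lies in the interior of $\mathcal K$ and has $\max|u^*|<U$, then the third-order compensator (13), (14), (32) makes it locally exponentially stable.

*Proof:* Let $e_1:=i-i^*$ and $e_2:=v^2-(v^*)^2$. While $(\sigma,e_1,e_2)$ is small, the solution stays in $\mathcal K$ and (32) is unsaturated. During that time (17) holds, and (2), (3) give

$$\dot e_1=-ke_1+O(|\tilde\eta|),\qquad \dot e_2=-2Ge_2+O(|e_1|+|\tilde\eta|).$$

Integrating in turn bounds $|(\sigma,e_1,e_2)|$ by $ce^{-\ell'(t-s)}$ times its value at the initial time $s$, for some $\ell'>0$. A sufficiently small initial error therefore never leaves the region where this bound is valid. ∎

## VI. CONCLUSION

On a compact operating range around a smooth unsaturated periodic regime, three states are necessary and sufficient for uniform estimation of the current, source amplitude and load of the lossless converter. The construction needs no derivative of the control and applies directly to the switched circuit. Its decay rate comes from a compactness argument and is not claimed to be assignable. We leave open whether three states can give exponential convergence with neither a known range nor the control derivative.
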